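# The Exact Delay-Jitter Margin of Distributed Time-Gap Control for Nonlinear ARZ Traffic on a Ring Road

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much input-delay uncertainty can be compensated in the nonlinear Aw-Rascle-Zhang (ARZ) model of congested traffic with manual and adaptive cruise control (ACC) vehicles on a ring road. A control center measures the full state and sends bounded time-gap commands, continuously differentiable along the platoon, to the individual vehicles. The commands share one unknown delay, which varies arbitrarily in a known interval $[D_1,D_2]$ with $D_1>0$. Let $T$ be the time a wave takes to pass through all the vehicles. We prove that some causal controller asymptotically stabilizes the uniform flow, in the supremum norm of the state and the commands, if and only if $D_2-D_1\le T/2$. Stabilization is then global on the set of states that satisfy an explicit one-sided bound on the speed gradient. From any other state, no admissible input gives uniform convergence. The linearized model, in contrast, cannot be stabilized for any $D_2>D_1$. The controller that attains the margin is constructed by compactness and comes without a rate. We also give two explicit laws on the same set of states. One is exponentially stabilizing for any known constant delay. The other leaves a residual proportional to $D_2-D_1$ when $0<D_2-D_1<T/2$.

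**Index Terms.** Delayed distributed input, delay margin, traffic flow, nonlinear hyperbolic PDE, predictor feedback, adaptive cruise control (ACC).

## I. Introduction

Stop-and-go waves appear in dense traffic even on a circular track with no bottleneck [1], and experiments on such tracks show that automated vehicles can damp them [2]. The time-gap setting of connected ACC vehicles is an attractive actuator for this purpose, since it is distributed over the whole traffic stream. Its commands, however, travel over a network whose delay is neither known nor constant.

The ARZ model [3], [4] is a standard PDE description of these waves and has been used for boundary control [5]. Bekiaris-Liberis and Delis [6] introduced a mixed-traffic version with the time gap as an in-domain input and stabilized its linearization on a highway stretch. They left nonlinear design and circular roads for future work. Qi, Mo and Krstic [7] added an input delay and compensated it by backstepping. Their theorem concerns the linearization and a known constant delay that is short relative to the stretch. Their simulations suggest that the nonlinear system tolerates a delay mismatch, and they name delay-robustness as an open question.

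We take up these three questions together. We consider the nonlinear model of [6], [7] on a ring, with commands addressed to vehicles and subject to a common, unknown, measurable delay $D(t)\in[D_1,D_2]$, $D_1>0$. We ask how large the *jitter* $\Delta=D_2-D_1$ may be when every causal full-state controller is allowed.

Small delays can destabilize infinite-dimensional feedback loops [8]. Delay-robust boundary controllers for linear $2\times2$ hyperbolic systems are given in [9], [10], and delay compensation under randomly switching coefficients in [11]. For linear ODEs, [12] bounds the fast delay variations that predictor feedback tolerates, and [13] bounds the delay margin of linear time-invariant controllers. We know of no exact jitter margin over all causal controllers for a nonlinear PDE.

Our results are the following. They hold for any positive ACC penetration rate and any interval of allowed time gaps around the nominal one. Inputs are $C^1$ along the platoon. There are $N$ vehicles of length $l$, with relaxation time $\tau$ and nominal mixed time gap $\bar h$.

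1. The uniform flow is robustly stabilizable, in the supremum norm of the state and the commands, **if and only if $\Delta\le N\bar h/2$**. The region of attraction is then the set of states with $1-l\rho+\tau v_x\ge0$, and it cannot be enlarged (Theorem 1).
2. The linearized model is not robustly stabilizable for any $\Delta>0$ (Proposition 1). The whole margin is therefore a nonlinear effect.
3. On the same region, an explicit predictor gives exponential stability for any known constant delay. For $0<\Delta<N\bar h/2$, an explicit low-gain law reduces the relative errors of speed and gap asymptotically to at most $2\Delta/\tau$ (Theorem 2).

The main difficulty is that the waves move while a command is in transit, so jitter makes the phase of every short wave unknown. We first transform the model into a scalar transport equation whose velocity is the input. We then steer finitely many marked waves and confine all the others between them by monotonicity. The Skolem–Mahler–Lech theorem [14] shows that the marks can be led around every configuration in which the delay could block them. For the converse, we construct a delay that exploits the symmetry between two opposite waves.

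Several tools are borrowed: vehicle coordinates for the ARZ model [15], nonlinear predictors [16], extremal aiming from differential games [17], and the use of finite ensembles to control a diffeomorphism [18]. Our gradient condition is analogous to the critical threshold for Euler alignment [19].

Section II describes the model and its linearization. Section III presents the transformation and the controllers. Section IV states and proves the theorems. Section V evaluates them on an example, and Section VI concludes.

**Notation.** $\|\cdot\|$ is the supremum norm in space and $|\cdot|$ is the Euclidean norm. We write $\operatorname{osc}f=\max f-\min f$ and $\operatorname{mid}f=(\max f+\min f)/2$. Constants $C$ do not depend on the initial data or on the delay signal.

## II. Model Description

### A. Mixed ARZ traffic on a ring road

On a ring of length $L$, the density $\rho$ and the speed $v$ obey [6], [7]

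$$\rho_t+(\rho v)_x=0,\qquad v_t+(v+\rho V_\rho)v_x=\frac{V-v}{\tau},\qquad V=\frac1h\Big(\frac1\rho-l\Big). \tag{1}$$

The mixed time constant $\tau$ and the mixed time gap $h$ are given by

$$\frac1\tau=\frac{\alpha}{\tau_{\rm acc}}+\frac{1-\alpha}{\tau_{\rm m}},\qquad \frac1h=\frac{\alpha\tau}{\tau_{\rm acc}h_{\rm acc}}+\frac{(1-\alpha)\tau}{\tau_{\rm m}h_{\rm m}}.$$

Here $\alpha$ is the fraction of ACC vehicles, the subscript m refers to manual vehicles, and $h_{\rm acc}\in[h_{\min},h_{\max}]$ is the input. The number of vehicles is $N=\int_0^L\rho\,dx$.

**Assumption 1.** We have $\alpha>0$ and $lN<L$. The nominal setting satisfies $0<h_{\min}<\bar h_{\rm acc}<h_{\max}$.

We may therefore use $g=1/(Nh)$ as the input. It ranges over an interval $[g_-,g_+]\subset(0,\infty)$ whose interior contains the nominal value $\bar g=1/(N\bar h)$. Put $g_0=\min\{g_+-\bar g,\ \bar g-g_-\}$.

Label the vehicles by $m\in\mathbb R$, with one unit of $m$ for the whole fleet. Their positions satisfy $X_m=N/\rho$ and $X(m+1,t)=X(m,t)+L$. In terms of the gap $y=1/\rho-l$, system (1) reads

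$$X_t=v,\qquad v_t=g\,v_m+\frac{Ngy-v}{\tau},\qquad y=\frac{X_m}{N}-l. \tag{2}$$

The uniform flow and the *lap time* of a wave are

$$\bar y=\frac LN-l,\qquad \bar v=N\bar g\bar y,\qquad T=\frac1{\bar g}=N\bar h .$$

An initial state consists of positive 1-periodic functions $y_0\in C^0$ and $v_0\in C^1$ with $\int_0^1y_0\,dm=\bar y$. A solution is a pair $(X,v)$ that is locally Lipschitz, is $C^1$ in $m$, and satisfies (2) almost everywhere. We use the congested-regime equations at all densities. Remark 2 gives conditions under which the solution stays in that regime.

### B. Delayed input and control objective

At time $s$ the center issues the command $U(m,s)$ for vehicle $m$. The applied input is

$$g(m,t)=U\big(m,t-D(t)\big),\qquad 0<D_1\le D(t)\le D_2. \tag{3}$$

Every Borel function $D$ with these bounds is an *admissible delay*. As in [12], its rate is unrestricted, so commands may be held, skipped or repeated.

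Commands and inputs are *admissible* if they are Borel, take values in $[g_-,g_+]$, and are 1-periodic and $C^1$ in $m$, with $m$-derivative bounded on bounded time intervals. Admissible commands on $[-D_2,0)$ are part of the initial data.

A *controller* is any rule that produces admissible commands and determines $U(\cdot,s)$ from the earlier commands and from $(X,v)$ on $[0,s]$. Since $D_1>0$, the closed loop is constructed by the method of steps.

We call a state *subcritical* if

$$1-l\rho+\tau v_x\ge0\quad\text{everywhere on the ring}. \tag{4}$$

As in [7], the distance to equilibrium includes the commands in transit:

$$\Omega(t)=\|y(\cdot,t)-\bar y\|+\|v(\cdot,t)-\bar v\|+\sup_{t-D_2\le s<t}\|U(\cdot,s)-\bar g\|.$$

**Definition 1.** A controller is *robustly stabilizing* if the following hold for subcritical initial states.

- (S) For each $\varepsilon>0$ there is $\delta>0$ such that $\Omega(0)<\delta$ implies $\Omega(t)<\varepsilon$ for all $t\ge0$ and all admissible delays.
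- (A) If $\Omega(0)$ is small enough, then $\Omega(t)\to0$ for every admissible delay.

### C. Linearization of the model

The linearization of (2) at the uniform flow is

$$\tilde y_t=\frac{\tilde v_m}{N},\qquad \tilde v_t=\bar g\tilde v_m+\frac{N\bar g\tilde y-\tilde v+N\bar y\tilde g}{\tau},\qquad \tilde g(m,t)=\tilde U(m,t-D(t)). \tag{5}$$

**Proposition 1.** Let $\Delta>0$. There are an admissible delay and arbitrarily small smooth initial states for which no command signal drives (5) to zero in $L_2$.

*Proof.* The function $r=(\tilde y+\tau\tilde v_m/N)/\bar y$ satisfies $r_t=\bar gr_m+\tilde g_m$. Its $k$-th Fourier coefficient therefore obeys
$$\frac{d}{dt}\big(e^{-2\pi ik\bar gt}r_k\big)=2\pi ik\,e^{-2\pi ik\bar gt}\,\tilde g_k .$$
Choose $k\ge1$ with $P=T/(2k)\le\Delta$. For $j\ge0$, let $D=D_1$ on $[2jP,(2j+1)P)$ and $D=D_1+P$ on $[(2j+1)P,(2j+2)P)$.

The second interval repeats the input of the first, while the exponential changes sign. Hence $r_k(2jP)=r_k(0)$ for all $j$. Since $r_k$ is a bounded functional of $(\tilde y,\tilde v)\in L_2\times L_2$, any initial state with $r_k(0)\ne0$ proves the claim. ∎

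## III. Delay-Compensated Control Design

### A. Transformation to a transport equation

Define

$$\varphi(m,t)=\frac{X(m,t)+\tau v(m,t)-lNm}{N\bar y}. \tag{6}$$

Then $\varphi(m+1,t)=\varphi(m,t)+1$, and

$$\varphi_m=\frac{1-l\rho+\tau v_x}{\rho\bar y},\qquad \varphi(m')-\varphi(m)=\frac1{\bar y}\int_m^{m'}y+\frac{\tau\,(v(m')-v(m))}{N\bar y}. \tag{7}$$

Thus a state is subcritical exactly when $\varphi$ is nondecreasing. We call a solution of $\dot p=-g(p,t)$ a *wave*.

**Lemma 1.** For every admissible input, (2) has a unique global solution, and

$$\varphi_t=g\varphi_m,\qquad \tau y_t+y=\bar y\varphi_m,\qquad \tau v_t+v=N\bar y\,g\varphi_m. \tag{8}$$

The function $\varphi$ is constant along waves, and waves never meet. A subcritical state remains subcritical and keeps $y>0$ and $v>0$.

For $0\le a\le1\le b$, let $E_{a,b}(t)$ be the least $\epsilon\ge0$ such that

$$a(m'-m)-\epsilon\le\varphi(m',t)-\varphi(m,t)\le b(m'-m)+\epsilon\quad\text{for all }m\le m'. \tag{9}$$

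Write $E=E_{1,1}=\operatorname{osc}(\varphi-m)$. Then $E_{a,b}\le E$, and $E\le1$ for subcritical states. Along a wave, $\varphi-m$ has derivative $g$. This fact and (7) give

$$E(t)\le C\big(\|y(\cdot,t)-\bar y\|+\|v(\cdot,t)-\bar v\|\big),\qquad E(t)\le E(0)+2\int_0^t\|g-\bar g\|\,ds. \tag{10}$$

The next lemma returns from $\varphi$ to the physical variables.

**Lemma 2.** Consider a subcritical solution with $0<g_1\le g\le g_2$ and $E_{a,b}\le\epsilon$ on $[t_0,t]$. Put $\theta=e^{-(t-t_0)/\tau}$ and
$$I_-=(1-\theta)ag_1-\epsilon/\tau,\qquad I_+=(1-\theta)bg_2+\epsilon/\tau.$$
Then

$$I_-\le\frac{v(m,t)-\theta v(m,t_0)}{N\bar y}\le I_+,\qquad \frac{I_-}{g_2}\le\frac{y(m,t)-\theta y(m,t_0)}{\bar y}\le\frac{I_+}{g_1}. \tag{11}$$

In particular, $W=\|y-\bar y\|+\|v-\bar v\|$ satisfies

$$W(t)\le\theta W(t_0)+C\sup_{[t_0,t]}\big(E+\|g-\bar g\|\big). \tag{12}$$

Both lemmas are proved in Appendix A. It remains to drive $E$ to zero with commands that tend to $\bar g$.

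### B. Two explicit control laws

Suppose first that $D$ is constant and known. The predictor $\hat\varphi(\cdot,s)=\varphi(\cdot,s+D)$ is obtained by transporting $\varphi(\cdot,s)$ along $dp/ds'=-U(p,s')$ for $s-D\le s'<s$. With $\hat\psi=\hat\varphi-m$, set

$$U(m,s)=\bar g-\kappa\big(\hat\psi(m,s)-\operatorname{mid}\hat\psi(\cdot,s)\big),\qquad 0<\kappa\le2g_0. \tag{13}$$

The positions $X(\cdot,s+D)$ are also predictable. This law can therefore be written as a function of road position, as in [7].

For an unknown delay, take an integer $n\ge1$ with $n\Delta<T/2$. Let $\bar D=(D_1+D_2)/2$ and $r_k(s)=\int_0^1\varphi_m(m,s)e^{-2\pi ikm}dm$. Set

$$U(m,s)=\bar g-\kappa\sum_{0<|k|\le n}\frac{r_k(s)}{2\pi ik}\,e^{2\pi ik(m+\bar g\bar D)}, \tag{14}$$

with a gain that satisfies

$$0<\kappa\le\pi g_0/n,\qquad 3n^{3/2}D_2\,\kappa<\cos(\pi n\Delta/T). \tag{15}$$

This law uses only the harmonics whose phase is known to within less than a quarter period. Removing the shorter waves as well requires a different construction.

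### C. Control of marked waves

Call $z\in\mathbb R^n$ *ordered* if $z_1<\dots<z_n<z_1+1$. Call it *regular* if, in addition, at most one of the differences $z_j-z_i$, $i<j$, is rational. A regular configuration can be pushed into any half-space despite an unknown phase.

**Lemma 3.** Let $0\le w<1/2$, let $z$ be regular, and let $c\in\mathbb R^n\setminus\{0\}$. There is a smooth 1-periodic function $u$ such that
$$\sum_jc_j\,u(z_j-\sigma)>0\quad\text{for all }\sigma\in[0,w].$$

We use this to make $n$ waves $p_1,\dots,p_n$ follow a reference $\zeta(t)\in\mathbb R^n$ in a frame that moves at a speed $\gamma$. Count time from the start of the maneuver, and put $z_j(t)=p_j(t)+\gamma t$ and $e=z-\zeta$. Given a finite list $\mathcal U$ of periodic functions, the command is

$$U(m,s)=\gamma+\kappa\,u_s\big(m+\gamma(s+D_1)\big), \tag{16}$$

where $u_s$ is the first member $u$ of $\mathcal U$ that maximizes
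$$\min_{0\le\sigma\le\gamma\Delta}\ \sum_je_j(s)\,u\big(\zeta_j(s)-\sigma\big).$$

**Lemma 4.** Let $\gamma\Delta<1/2$ and $\eta,\kappa_0>0$, with $[\gamma-\kappa_0,\gamma+\kappa_0]\subset[g_-,g_+]$. Let $z^0$ and $\xi$ be ordered, and let all differences $z^0_j-z^0_i$, $i<j$, be irrational. Then there exist

- a point $z^1$ with $|z^1-\xi|\le\eta$,
- numbers $\nu\in(0,\eta]$, $\kappa\in(0,\kappa_0]$ and $t_*>0$,
- a finite list $\mathcal U$ of smooth 1-periodic functions bounded by 1,

with the following property. Let $\zeta$ move uniformly from $z^0$ to $z^1$ during $[0,t_*]$. If the commands on $[-D_2,0)$ equal $\gamma$ and $|p(0)-z^0|<\nu/4$, then (16) gives $|e|\le\nu$ on $[0,t_*]$ for every admissible delay.

Sufficiently many marked waves control the whole profile.

**Lemma 5.** Let $\Delta\le T/2$ and $0<\varepsilon\le1-g_-/\bar g$. There is a causal rule of finite duration at least $2D_2$, called an *$\varepsilon$-stage*, with the following properties. Suppose it starts at time $t_1$ from a subcritical state, and the commands on $[t_1-D_2,t_1)$ do not depend on $m$. Then, for every admissible delay:

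1. Its commands lie in $[(1-\varepsilon)\bar g,\bar g]$. Those of its last $D_2$ time units do not depend on $m$.
2. Throughout the stage, $E_{a,b}(t)\le E_{a,b}(t_1)+b\varepsilon$ for all $0\le a\le1\le b$. At its end, $E\le\varepsilon$.
3. If $\|\varphi_m(\cdot,t_1)\|\le K$, its duration and the final value of $\|\varphi_m\|$ are bounded in terms of $\varepsilon$ and $K$.

Lemmas 3 and 4 are proved in Appendix B, and Lemma 5 in Appendix C.

**The staged controller.** Fix $\varepsilon_*\in(0,1-g_-/\bar g]$. Send $\bar g$ on $[0,D_2)$ and measure $E_0=E(D_2)$. If $E_0=0$, keep sending $\bar g$. Otherwise let $k_0$ be the least integer with $2^{-k_0}\le\min\{E_0,\varepsilon_*\}$, and run the $2^{-k}$-stages for $k=k_0,k_0+1,\dots$ one after another.

## IV. Stability Analysis

The main result gives both the jitter margin and the region of attraction.

**Theorem 1.** Consider the ring-road system (2), (3) under Assumption 1. A robustly stabilizing controller exists if and only if
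$$D_2-D_1\le\frac T2=\frac{N\bar h}{2}.$$
More precisely:

**(a)** Let $\Delta\le T/2$. Under the staged controller, for all subcritical initial states, all admissible initial commands and all admissible delays, the solution keeps $0<\rho<1/l$ and $v>0$, and
$$\Omega(t)\le C\,\Omega(0)\ \text{ for all }t\ge0,\qquad \lim_{t\to\infty}\Omega(t)=0.$$
For given initial data, the convergence is uniform over all admissible delays.

**(b)** Let $\Delta>T/2$. No controller satisfies both (S) and (A), even for smooth initial states and initial commands equal to $\bar g$.

**(c)** If the initial state is not subcritical, there is $c_0>0$ such that, for every admissible input, $\operatorname{osc}v(\cdot,t)\ge c_0$ whenever $y(\cdot,t)\ge0$. In particular, the state cannot converge uniformly to the uniform flow.

**Theorem 2.** Under Assumption 1, the following hold for all subcritical initial states and all admissible initial commands.

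**(a)** For any known constant delay $D>0$, law (13) is admissible and gives $\Omega(t)\le Ce^{-\vartheta t}\Omega(0)$, where $\vartheta=\frac12\min\{\kappa,1/\tau\}$.

**(b)** Let $n\Delta<T/2$ and let (15) hold. Law (14) is admissible, and for every admissible delay,
$$\limsup_{t\to\infty}\ \max\Big\{\frac{\|v-\bar v\|}{\bar v},\ \frac{\|y-\bar y\|}{\bar y}\Big\}\le\frac{T}{(n+1)\tau}.$$
If $0<\Delta<T/2$ and $n$ is the largest allowed integer, the right side is at most $2\Delta/\tau$.

We first prove stability up to the margin, then the two impossibility statements, and finally Theorem 2.

### A. Stability up to the margin

*Proof of Theorem 1(a).* Positivity follows from Lemma 1. By (10), $E\le C\Omega(0)$ on $[0,D_2]$. If $E_0=0$, then $E$ stays zero and (12) gives the result.

Let $E_0>0$. By item 1 of Lemma 5, each stage leaves the command history that the next one requires. The stages cover $[D_2,\infty)$, because each lasts at least $2D_2$. By item 2,
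$$E\le2E_0\ \text{ in stage }k_0,\qquad E\le3\cdot2^{-k}\ \text{ in stage }k>k_0.$$
The commands of stage $k$ satisfy $\|U-\bar g\|\le2^{-k}\bar g$. Since $2^{-k_0}\le E_0$, the quantity $E+\|g-\bar g\|$ is bounded by $C\Omega(0)$ and tends to zero. Estimate (12) on $[0,t]$ gives $\Omega(t)\le C\Omega(0)$. The same estimate on $[t/2,t]$ gives $\Omega(t)\to0$.

For uniformity, fix the initial data and an integer $K$ with $2^{-K}\le\varepsilon_*$. The norm $\|\varphi_m(\cdot,D_2)\|$ has a bound independent of the delay. By item 3 of Lemma 5 and induction, all stages with $k\le K$ end before a time independent of the delay. After that time, $E\le2^{1-K}$ and $\|U-\bar g\|\le2^{-K}\bar g$. This includes the case $k_0>K$, in which $E_0<2^{-K}$. Uniform convergence now follows from (12). ∎

**Remark 1.** Proposition 1 does not contradict this. In the nonlinear model the input moves the waves relative to one another, and the waves cannot pass the marks. Finitely many marks therefore constrain all Fourier modes at once. In (5) the modes evolve independently.

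**Remark 2.** The staged controller causes arbitrarily little overshoot. Let $a$ and $b$ be the minimum and the maximum of $\varphi_m(\cdot,D_2)$. Then $E_{a,b}(D_2)=0$, so $E_{a,b}\le2b\varepsilon_*$ for all $t\ge D_2$. By (11), each of $y$ and $\bar hv$ stays within $O(b\varepsilon_*)$ of the smallest interval that contains $[a\bar y,b\bar y]$ and its own range at time $D_2$. If these intervals lie strictly within the density and speed limits of the congested regime, then so does the solution for $t\ge D_2$, provided $\varepsilon_*$ is small.

### B. Sharpness of the margin and of the region

*Proof of Theorem 1(b).* Suppose a controller satisfies (S) and (A). Choose $g_*\in(0,\bar g)$ and an integer $q\ge1$ with

$$\frac1{g_*}\Big(\frac12+\frac1{2q}\Big)\le\Delta. \tag{17}$$

Take $v_0=\bar v$, $y_0=\bar y(1-\delta\sin2\pi m)$ and initial commands $\bar g$. For small $\delta>0$ this state is subcritical and (A) applies to it. By (S), all commands are then at least $g_*$, for every admissible delay.

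Let $p_1$ and $p_2$ be the waves that start at $0$ and $1/2$. By (7), $\varphi(p_2,t)-\varphi(p_1,t)=1/2-\delta/\pi$ for all $t$. By (A) and (10), $E\to0$. Hence

$$p_2(t)-p_1(t)\to\frac12-\frac\delta\pi\quad\text{for every admissible delay}. \tag{18}$$

We construct a delay that violates (18).

*Step 1: a symmetry.* Describe a pair of points by its progress $\omega$ and its deviation $d$ from being opposite:
$$P_1(\omega,d)=-\omega-\frac d2,\qquad P_2(\omega,d)=\frac12-\omega+\frac d2.$$
For a positive 1-periodic function $u$, put
$$A_u=\frac{u(P_1)+u(P_2)}2,\qquad F_u=\frac{u(P_1)-u(P_2)}{A_u}.$$
The equations $\dot P_i=-u(P_i)$, $i=1,2$, are equivalent to $d'(\omega)=F_u$ and $t'(\omega)=1/A_u$. Replacing $(\omega,d)$ by $(\omega-\frac12,-d)$ exchanges $P_1$ and $P_2$ modulo 1. Therefore

$$F_u(\omega-\tfrac12,-d)=-F_u(\omega,d). \tag{19}$$

*Step 2: construction of the delay.* Let $\omega_j=j/(2q)$. We define a clock $t(\omega)$, an auxiliary function $f(\omega)$ and the delay by induction on $j$. Write
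$$u_j=U\big(\cdot,\,t(\omega_j)-D_1\big).$$
On $[-\frac12,0]$ put $t(\omega)=\omega/\bar g$ and $f=0$. Then $u_j=\bar g$ for $-q\le j\le0$, so $f'=F_{u_j}(\omega,f)$ on $[\omega_j,\omega_{j+1}]$ for $j<0$.

Let $j\ge0$. Suppose $t$ and $f$ are defined up to $\omega_j$, and the delay is defined on $[0,t(\omega_j))$. By causality, $u_j$ is already determined. It is at least $g_*$, since the delay can be continued admissibly. On $[\omega_j,\omega_{j+1}]$, continue $f$ by solving $f'=F_{u_j}(\omega,f)$, and set

$$d(\omega)=\max\big\{f(\omega),\,-f(\omega-\tfrac12)\big\}. \tag{20}$$

Let $i(\omega)=j$ where the first entry attains the maximum, and $i(\omega)=j-q$ elsewhere. By (19), the second entry solves the same differential equation with $u_{j-q}$ in place of $u_j$. Hence
$$d'(\omega)=F_{u_{i(\omega)}}\big(\omega,d(\omega)\big)\quad\text{almost everywhere}.$$
Continue the clock, and define the delay for $\omega\in[\omega_j,\omega_{j+1})$, by
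$$t'(\omega)=\frac1{A_{u_{i(\omega)}}(\omega,d(\omega))},\qquad D\big(t(\omega)\big)=D_1+t(\omega)-t(\omega_{i(\omega)}).$$
We have $1/g_+\le t'\le1/g_*$ and $0\le\omega-\omega_{i(\omega)}\le\frac12+\frac1{2q}$. By (17), this Borel delay takes values in $[D_1,D_2]$. Since $t(\omega)\to\infty$, it is defined for all times.

*Step 3: contradiction.* The input applied at time $t(\omega)$ is $u_{i(\omega)}$, and $d(0)=0$. By Step 1 and the uniqueness of waves,
$$p_2\big(t(\omega)\big)-p_1\big(t(\omega)\big)=\frac12+d(\omega).$$
But (20) gives
$$d(\omega)+d(\omega+\tfrac12)\ge f(\omega)-f(\omega)=0\quad\text{for all }\omega\ge0.$$
This contradicts (18). ∎

*Proof of Theorem 1(c).* There are labels $m_1<m_2$ with $\varphi(m_1,0)-\varphi(m_2,0)=\delta>0$. The waves $p_1<p_2$ that start there keep this difference under every admissible input. By (7),
$$v(p_1,t)-v(p_2,t)=\frac N\tau\Big(\bar y\delta+\int_{p_1}^{p_2}y\,dm\Big).$$
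We may therefore take $c_0=N\bar y\delta/\tau$. ∎

### C. Stability under the explicit laws

*Proof of Theorem 2(a).* Put $\psi=\varphi-m$ and $\chi=\psi-\operatorname{mid}\psi$. For $t\ge D$, law (13) means $g=\bar g-\kappa\chi$. Since $\dot\psi=g$ along waves, the difference of $\psi$ between any two waves decays as $\lambda(t)=e^{-\kappa(t-D)}$. So does $\chi$ along each wave. The wave located at $m$ at time $D$ must therefore be
$$p=m-\bar g(t-D)+(1-\lambda)\chi(m,D),\qquad \frac{\partial p}{\partial m}=\lambda+(1-\lambda)\varphi_m(m,D)>0.$$
These maps are $C^1$ diffeomorphisms. Conversely, they define a closed-loop solution, which is thus the only one.

We obtain $E(t)=\lambda(t)E(D)$ and $\|g-\bar g\|=\kappa E/2\le g_0$, so the law is admissible. By (10), $E\le C\Omega(0)$ on $[0,D]$. Applying (12) on $[0,t/2]$ and on $[t/2,t]$ gives the estimate. ∎

*Proof of Theorem 2(b).* The function $r=\varphi_m$ is a probability density on the circle, and the measure $r\,dm$ is carried by the waves. Thus $|r_k|\le1$ and $\|U-\bar g\|\le\kappa n/\pi\le g_0$.

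For $0<|k|\le n$, let $R_k(t)=e^{-2\pi ik\bar gt}r_k(t)$. For $t\ge D_2$, let $S_k(t)=R_k(t-D(t))$. Then
$$g-\bar g=-\kappa\sum_k\frac{S_ke^{i\theta_k}}{2\pi ik}e^{2\pi ik(m+\bar gt)},\qquad \theta_k=2\pi k\bar g\big(\bar D-D(t)\big),\qquad |\theta_k|\le\frac{\pi n\Delta}{T}.$$
By the Cauchy–Schwarz inequality, $\|g-\bar g\|\le\kappa|S|/\sqrt{12}$. Differentiation along waves gives $|\dot R_k|\le2\pi|k|\,\|g-\bar g\|$. Hence $|\dot R|\le3n^{3/2}\kappa|S|$, and

$$|R(t)-S(t)|\le3n^{3/2}\kappa\int_{t-D_2}^t|S|\,ds\qquad(t\ge2D_2). \tag{21}$$

Let $H=\int_0^1r\ln r\,dm\ge0$ and $c=\cos(\pi n\Delta/T)$. The logarithm of the Jacobian of the wave flow has derivative $-g_m$. Therefore
$$\dot H=\int_0^1r\,g_m\,dm=-\kappa\sum_ke^{i\theta_k}S_k\overline{R_k}\le-\kappa c|S|^2+\kappa|S|\,|R-S|.$$
Integrating, and using (21) and Young's inequality, we get
$$\kappa c\int_{2D_2}^t|S|^2ds\le H(2D_2)+3n^{3/2}\kappa^2D_2\int_{D_2}^t|S|^2ds.$$
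By (15), $S$ is square integrable. By (21), so is $R$. Since $R$ is Lipschitz, $R\to0$, and hence $\|g-\bar g\|\to0$.

The Erdős–Turán inequality [20, Ch. 1] states that, for a probability density $r$ and any arc $J$ of the circle,
$$\Big|\int_Jr\,dm-|J|\Big|\le\frac1{n+1}+3\sum_{k=1}^n\frac{|r_k|}{k}.$$
Hence $\limsup E\le1/(n+1)$. Estimate (11) on $[t/2,t]$, with $a=b=1$, gives the stated bound. For the largest allowed $n$ we have $n+1\ge T/(2\Delta)$. ∎

## V. Example

We evaluate the formulas with the parameters used in [6], [7], closing the stretch into a ring. They are $L=1000$ m, $l=5$ m, $N\approx107$, $\bar h\approx1.4$ s, $\alpha=0.15$, $\tau_{\rm acc}=2$ s and $\tau_{\rm m}=60$ s. Then $\tau\approx11.2$ s and $T\approx150$ s. The jitter margin is about 75 s for every $D_1>0$, whereas the margin of the linearization is zero.

At the mean density, (4) reads $v_x\ge-0.041\ {\rm s}^{-1}$. The initial wave of [6] has a density amplitude of 10 veh/km, a wavelength of 250 m and a flow of 1200 veh/h. It satisfies $1-l\rho>0.4$ and $\tau|v_x|<0.11$, so it is subcritical.

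For $\Delta=0.2$ s, law (14) with the largest allowed $n$ leaves a relative error of at most 3.6%. The gain permitted by (15) is then very small, so the transient may be long.

## VI. Conclusion

For nonlinear ARZ traffic on a ring, with $C^1$ time-gap commands addressed to vehicles and a common delay, we found the exact jitter margin $N\bar h/2$ and the exact region of attraction (4). Neither is visible in the linearized model.

For the staged controller we have not proved a convergence rate or an upper bound on $v_x$ that is uniform in time. The margin also remains open for delays that differ between vehicles, for delays that preserve the order of commands, for commands addressed to road positions, and for the open stretch of [7].

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Given $X_t=v$, definition (6) yields
$$N\bar y\varphi_t=v+\tau v_t,\qquad N\bar y\varphi_m=Ny+\tau v_m.$$
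The speed equation in (2) is therefore equivalent to $\varphi_t=g\varphi_m$. The other two equations in (8) follow from these identities and from $y_t=v_m/N$.

For an admissible input, the wave equation generates a global flow of increasing $C^1$ diffeomorphisms that commute with the unit shift. The map $(p(0),t)\mapsto(p(t),t)$ is locally bi-Lipschitz. By the chain rule almost everywhere, a locally Lipschitz function solves $\varphi_t=g\varphi_m$ if and only if it is constant along waves. This determines $\varphi$.

The linear equation $\tau X_t+X=N\bar y\varphi+lNm$ then determines $X$ and $v=X_t$, with the required regularity. The flow preserves the monotonicity of $\varphi$. If $\varphi_m\ge0$, then (8) gives $y\ge e^{-t/\tau}y_0$ and $v\ge e^{-t/\tau}v_0$. ∎

*Proof of Lemma 2.* Let
$$I=\frac1\tau\int_{t_0}^te^{-(t-s)/\tau}\varphi_t(m,s)\,ds.$$
By (8), the first quotient in (11) equals $I$. Since $\varphi_m=\varphi_t/g\ge0$, the second lies in $[I/g_2,I/g_1]$. It remains to show that $I_-\le I\le I_+$.

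The wave located at $m$ at time $t$ was at $m+d$ at time $s$, where $g_1(t-s)\le d\le g_2(t-s)$. By (9), the increment
$$Q(s)=\varphi(m,t)-\varphi(m,s)=\varphi(m+d,s)-\varphi(m,s)$$
lies between $ag_1(t-s)-\epsilon$ and $bg_2(t-s)+\epsilon$. Integration by parts gives
$$\tau I=\theta Q(t_0)+\frac1\tau\int_{t_0}^te^{-(t-s)/\tau}Q(s)\,ds.$$
The right side is an average of $Q$ with total weight 1, and the same average of $t-s$ equals $\tau(1-\theta)$. This proves (11).

To obtain (12), take $a=b=1$, and let $g_1\ge g_-$ and $g_2$ be the infimum and the supremum of $g$ on $[t_0,t]$. ∎

## Appendix B: Proofs of Lemmas 3 and 4

We use the Skolem–Mahler–Lech theorem [14] in the following form. If $s_k=\sum_{j=1}^nc_j\lambda_j^k$, with complex $c_j$ and nonzero complex $\lambda_j$, vanishes for infinitely many integers $k\ge0$, then it vanishes on an infinite arithmetic progression.

*Proof of Lemma 3.* Suppose no such $u$ exists. The functions $\sigma\mapsto\sum_jc_ju(z_j-\sigma)$ then form a subspace of $C[0,w]$ that misses the open cone of positive functions. By the Hahn–Banach theorem, some probability measure $\mu$ on $[0,w]$ annihilates this subspace. Taking sines and cosines for $u$ gives, for every integer $k$,
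$$\hat\mu(k)\,s_k=0,\qquad \hat\mu(k)=\int e^{-2\pi ik\sigma}d\mu(\sigma),\qquad s_k=\sum_jc_je^{2\pi ikz_j}.$$

We have $\hat\mu(0)=1$ and $\operatorname{Re}\big(e^{i\pi w}\hat\mu(1)\big)\ge\cos\pi w>0$. Thus $s_0=s_1=0$.

Moreover, $\hat\mu(k)\ne0$ for infinitely many $k>0$. Otherwise $\mu$ would have a trigonometric polynomial as its density. That polynomial would vanish on the arc $(w,1)$ and hence everywhere.

By the Skolem–Mahler–Lech theorem, $s_k=0$ on a progression $k_1+q\mathbb N$ with $q\ge1$. Geometric sequences with distinct ratios are linearly independent. Hence, for each $\lambda$,
$$\sum_{j:\ e^{2\pi iqz_j}=\lambda}c_je^{2\pi ik_1z_j}=0.$$
Two indices occur in the same sum only if the difference of their coordinates is rational. Since $z$ is regular, $c$ is supported on a single pair $\{j,j'\}$.

Now $s_0=0$ gives $c_j=-c_{j'}\ne0$, and $s_1=0$ gives $z_j-z_{j'}\in\mathbb Z$. This is impossible for an ordered $z$. ∎

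*Proof of Lemma 4.*

*Step 1: a regular segment.* The ordered points that are not regular lie in countably many affine subspaces of codimension two, each obtained by prescribing two rational differences. None of these subspaces contains $z^0$. A segment $[z^0,z^1]$ can meet one of them only if $z^1$ lies in the hyperplane spanned by that subspace and $z^0$.

Choose an ordered $z^1$ with $|z^1-\xi|\le\eta$ outside these countably many hyperplanes. The ordered points form a convex set, so every point of $\Gamma=[z^0,z^1]$ is regular.

*Step 2: the constants.* Let $w=\gamma\Delta$. Apply Lemma 3 at each pair $(\zeta,c)$ with $\zeta\in\Gamma$ and $|c|=1$, and scale $u$ so that $\|u\|\le1$. The strict inequality persists near $(\zeta,c)$. By compactness and homogeneity, there are a finite list $\mathcal U$ and $\beta>0$ such that

$$\max_{u\in\mathcal U}\ \min_{\sigma\in[0,w]}\ \sum_jc_ju(\zeta_j-\sigma)\ge4\beta|c|\qquad(\zeta\in\Gamma,\ c\in\mathbb R^n). \tag{22}$$

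Let $\Lambda=\max_{u\in\mathcal U}\|u'\|$, and choose $\nu\in(0,\eta]$ with $2\Lambda\nu\le\beta$. Choose $\kappa\in(0,\kappa_0]$ so small that $\delta=\kappa(\sqrt n+\beta)D_2$ satisfies

$$(3\beta+\sqrt n)\,\delta\le\beta\nu/2. \tag{23}$$

In particular, $\delta\le\nu/6$. Finally, take $t_*$ so large that $|\dot\zeta|\le\kappa\beta$.

*Step 3: tracking.* Put $s=t-D(t)$ and $\sigma=\gamma(D(t)-D_1)\in[0,w]$, and let $u_s=0$ for $s<0$. By (3) and (16),
$$\dot z=-\kappa G,\qquad G_j=u_s\big(z_j(t)-\sigma\big),\qquad |G|\le\sqrt n.$$
Over any time interval of length at most $D_2$, both $e$ and $\zeta$ change by at most $\delta$. Hence $|e|<\nu/2$ for $t\le D_2$.

Now let $t\ge D_2$ and $\nu/2\le|e(t)|\le\nu$. Then $|z(t)-\zeta(s)|\le2\nu$, so $G$ differs from the vector $\big(u_s(\zeta_j(s)-\sigma)\big)_j$ by at most $\beta$. The choice of $u_s$ and (22) give $e(s)\cdot G\ge3\beta|e(s)|$. By (23),
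$$e(t)\cdot G\ge3\beta\big(|e(t)|-\delta\big)-\sqrt n\,\delta\ge2\beta|e(t)|.$$
At almost every such time, therefore,
$$\frac12\frac{d}{dt}|e|^2=-\kappa\,e\cdot G-e\cdot\dot\zeta\le-\kappa\beta|e|<0.$$
It follows that $|e|$ never exceeds $\nu$. ∎

## Appendix C: Proof of Lemma 5

Put
$$\gamma=(1-\varepsilon/2)\bar g,\qquad \eta=\varepsilon/8,\qquad \kappa_0=\min\{\varepsilon\bar g/2,\ \eta/D_2\}.$$
Then $\gamma\Delta<1/2$, even when $\Delta=T/2$.

*Step 1: plans.* Let $\mathcal M$ be the set of continuous nondecreasing functions $f$ with $f(0)=0$ and $f(m+1)=f(m)+1$, equipped with the supremum metric.

For $f\in\mathcal M$, choose ordered levels $\xi_1,\dots,\xi_n$ whose cyclic spacings are at most $\eta$. Require that $f$ takes each level $\xi_j$ at a single point $z^0_j$, and that all differences of these points are irrational. The levels can be chosen one at a time, since each choice has to avoid only countably many values. We call these levels, together with the objects provided by Lemma 4, a *plan*.

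The plan *fits* $\tilde f\in\mathcal M$ if the points $p_j=\min\{m:\tilde f(m)\ge\xi_j\}$ satisfy $|p-z^0|<\nu/4$. Since $f$ crosses each level strictly, the plan fits every function in an open neighborhood of $f$. The space $\mathcal M$ is separable, so countably many of these neighborhoods cover it. Fix a list of the corresponding plans.

*Step 2: the rule.* The stage has three parts.

- Send $\gamma$ until time $t_0=t_1+D_2$.
- Select the first plan that fits $\varphi(\cdot,t_0)-\varphi(0,t_0)$, and apply (16) for the time $t_*$.
- Send $\gamma$ for a further time $D_2$.

The marks used in (16) are
$$p_j(t)=\min\{m:\ \varphi(m,t)-\varphi(0,t_0)\ge\xi_j\}.$$
They are computed from the measured state, and they are waves by Lemma 1. Item 1 follows from the choice of $\gamma$ and $\kappa_0$.

*Step 3: the estimates.* On $[t_1,t_0]$ the applied input does not depend on $m$. The profile $\varphi$ is only translated, so $E_{a,b}$ and $\|\varphi_m\|$ do not change.

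At each later time $t$ of the stage there is $\lambda\in[0,1]$ such that, for all $j$,

$$\big|p_j(t)+\gamma(t-t_0)-(1-\lambda)p_j(t_0)-\lambda\xi_j\big|\le3\eta. \tag{24}$$

During the second part this holds with $\lambda=(t-t_0)/t_*$ and with $2\eta$ on the right, by Lemma 4. During the third part take $\lambda=1$. Each mark then moves by at most $\kappa D_2\le\eta$ in the moving frame.

Extend the marks and the levels by $p_{j+n}=p_j+1$ and $\xi_{j+n}=\xi_j+1$. For $i\le j$, the increment of $\varphi$ between marks $i$ and $j$ is always $\xi_j-\xi_i$. By (24), their distance is within $6\eta$ of
$$(1-\lambda)\big(p_j(t_0)-p_i(t_0)\big)+\lambda(\xi_j-\xi_i).$$
Since $a\le1\le b$, inequality (9) holds between any two marks with $\epsilon=(1-\lambda)E_{a,b}(t_1)+6b\eta$.

Now take arbitrary $m\le m'$. For the upper bound in (9), use the first and the last mark in $[m,m']$. If there is none, the increment of $\varphi$ is at most $\eta$. For the lower bound, use the nearest marks that enclose $[m,m']$. By monotonicity, either replacement changes the increment of $\varphi$ by at most $2\eta$. Hence
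$$E_{a,b}(t)\le(1-\lambda)E_{a,b}(t_1)+b\varepsilon.$$
This proves item 2, since $\lambda=1$ at the end of the stage.

Finally, the functions in $\mathcal M$ with Lipschitz constant at most $K$ form a compact set. Finitely many of the listed neighborhoods cover it, so only finitely many plans can be selected. This bounds the duration and $\|g_m\|$. The norm $\|\varphi_m\|$ grows at most by the factor $\exp\int\|g_m\|\,dt$, which proves item 3. ∎
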